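# Optimality of the Primal-Dual Algorithm under SETH for Multiplicative Flows and All-Cardinality Assignment in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Utsunomiya minimize the product of cost and shortfall in a two-terminal network with $m$ arcs in time $\tilde O(m v_{\max})\le\tilde O(m^2U)$, where $v_{\max}$ is the maximum flow value and $U$ the largest capacity. We show that, unless the Strong Exponential Time Hypothesis (SETH) fails, neither bound can be improved by a polynomial factor on sparse networks, even with unit capacities. Under the same hypothesis, finding the minimum weight of a matching of every cardinality takes time $n^{2-o(1)}$ in bipartite graphs with $n$ nodes and degree at most three. The Hungarian method is thus essentially optimal for this task, although any one cardinality takes almost linear time. For $\epsilon$-optimal solutions with polynomially bounded data, we show that time $m^{1+o(1)}/\sqrt\epsilon$ suffices, and that this is essentially optimal for $\epsilon\ge m^{-2}$ under the directed cycle hypothesis.

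**Key words:** Linear multiplicative programming, parametric minimum cost flow, primal-dual algorithm, assignment problem, fine-grained complexity.

## 1. Introduction

Consider a directed network with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Its arcs have nonnegative integer costs $\boldsymbol c$ and integer capacities at most $U$. Let $v_{\max}$ be the maximum flow value. Given integers $c_0>0$ and $V>v_{\max}$, Kuno and Utsunomiya [18] balance the cost of a flow against its value by solving

$$
\text{(P)}\qquad \text{minimize } (\boldsymbol{cx}+c_0)(V-v)\quad\text{over all flows }\boldsymbol x\text{ of value }v\in[0,v_{\max}].
$$

They run the primal-dual algorithm of Ford and Fulkerson [11], which traces the least cost $g(v)$ of a flow of value $v$ over the whole range. This solves (P) in time

$$
O((m+n\log n)v_{\max})\le O(m(m+n\log n)U). \tag{1.1}
$$

When $V-v_{\max}\ge U$, they also find a solution within a factor $1+\epsilon$ of the optimum in time $O(m^2(m+n\log n)/\epsilon)$.

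For polynomially bounded data, a single value $g(v)$ can now be computed in time $m^{1+o(1)}$ [6, 7]. In experiments, moreover, minimizing a product of two affine functions costs little more than one linear program [17]. One might therefore hope to solve (P), or even to trace $g$, without a pass over the network for each unit of flow.

In this paper, we will show that such an algorithm would refute standard hypotheses. SETH [15] asserts that there is no $\delta>0$ for which satisfiability of CNF formulas in $\nu$ variables, of every fixed clause width, can be decided in time $O(2^{(1-\delta)\nu})$. Our results concern polynomially bounded data.

- Under SETH, (P) requires time $(mv_{\max})^{1-o(1)}$ for every polynomial relation between $m$ and $v_{\max}$. This holds with the smallest capacities that the relation permits. In particular, (P) requires time $(m^2U)^{1-o(1)}$, including when $U=1$ (Theorem 3.5).
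- Under SETH, the minimum weights of matchings of all cardinalities require time $n^{2-o(1)}$ in bipartite graphs of degree at most three. So does maintaining the maximum weight of a matching under edge insertions (Theorem 4.1).
- An $\epsilon$-optimal solution of (P) can be found in time $m^{1+o(1)}/\sqrt\epsilon$. For $\epsilon\ge m^{-2}$, a polynomial improvement would refute the directed cycle hypothesis (Section 5).

Matsui [20] proved that linear multiplicative programming over general polytopes is NP-hard. Zadeh [24] constructed networks in which $g$ has exponentially many pieces, and Disser and Skutella [10] used such networks to encode NP-hard questions. These results leave open a running time such as $\tilde O(m+v_{\max})$, and they do not concern unit capacities. Dahlgaard [8] obtained a quadratic lower bound from SETH for partially dynamic maximum flow, with large capacities. The bounds known to us for dynamic weighted matching and $s$–$t$ shortest paths rest on hypotheses other than SETH, for instance about all-pairs shortest paths or cycles [2, 21].

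Our reduction splits the variables of a formula into two parts, as in Williams [23]. The flow value encodes the first part, and we decode it with a variant of the gadgets of [10, 24]. Each assignment to the second part gets a small subnetwork that tests the formula. The difficulty is to deliver the decoded bits to all testers. A separate decoder for each tester needs too many unit arcs, and one decoder signalling to all testers needs too much flow. We use a tree of decoders instead. The $j$th bit changes about once in $2^j$ units of flow, so a decoder for that bit can afford to serve about $2^j$ testers. Its copies are placed in series, where they all use the same flow.

## 2. Reduction to Comparison with a Parabola

We allow parallel arcs, which can be removed by subdivision. The objective of (P) is quasiconcave and the flow polytope is integral, which gives the following fact.

**Lemma 2.1** [18]. *The optimal value of (P) is the minimum of $F(v)=(g(v)+c_0)(V-v)$ over the integers $v\in[0,v_{\max}]$.* □

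It is convenient to build a *signed network* first. Here each arc has integer bounds $l_{ij}\le x_{ij}\le u_{ij}$ and an integer cost, all of arbitrary sign. The flow value may also be negative, and $g$ is defined as before. A feasible flow has least cost for its value if there are node potentials $\pi$ such that

$$
\pi_i-\pi_j>c_{ij}\ \Rightarrow\ x_{ij}=u_{ij},\qquad
\pi_i-\pi_j<c_{ij}\ \Rightarrow\ x_{ij}=l_{ij} \tag{2.1}
$$

on every arc (see [3]). We then say that $\pi$ *certifies* the flow.

**Lemma 2.2.** *Suppose we are given a signed network whose feasible flow values form the interval $[-\Theta,\Theta]$, an integral flow $\boldsymbol x^0$ of value $-\Theta$, and integer potentials $\pi$ certifying it. Let $q$ be a quadratic polynomial with integer coefficients and positive leading coefficient. In a linear number of operations we can construct an instance of (P) and a number $\tau$ such that the optimal value is less than $\tau$ if and only if*

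$$
g(v)<q(v)\quad\text{for some integer }v\in[-\Theta,\Theta]. \tag{2.2}
$$

*The instance has $v_{\max}=2\Theta$. Each original arc gives at most two arcs of capacity at most $u_{ij}-l_{ij}$. There is one further arc, of capacity $2\Theta$, and it is the only arc at the source. All data are polynomially bounded in the number of arcs and the given numbers.*

*Proof:* Form the residual network of $\boldsymbol x^0$ with the reduced costs $c_{ij}-\pi_i+\pi_j$, negated on reverse arcs. By (2.1), all its arcs have nonnegative cost. For $v\in[0,2\Theta]$, the least cost of a flow of value $v$ in it is

$$
g(v-\Theta)-\boldsymbol{cx}^0-(\pi_s-\pi_t)v=\Delta(v)+Av^2+Bv+C,
$$

where $\Delta(v)=g(v-\Theta)-q(v-\Theta)$, and $A\ge1$, $B$, $C$ are known integers. Put

$$
V=A(2\Theta)^3+2\Theta+|B|+|C|+1,\qquad c_0=AV^2-C>0.
$$

Join a new source to $s$ by an arc of capacity $2\Theta$ and cost $AV-B\ge0$. Then

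$$
F(v)=\bigl(\Delta(v)+A(v^2+Vv+V^2)\bigr)(V-v)=\Delta(v)(V-v)+A(V^3-v^3).
$$

Let $\tau=A(V^3-(2\Theta)^3)$. If $\Delta(v)\ge0$, then $F(v)\ge\tau$. If $\Delta(v)<0$ at an integer $v$, then $\Delta(v)\le-1$, and so $F(v)\le AV^3-(V-2\Theta)<\tau$. Lemma 2.1 completes the proof. □

## 3. Lower Bound for Finding a Globally Optimal Solution

Let $\varphi$ be a formula in $\nu$ variables, built by AND and OR from $\ell$ occurrences of literals. Fix positive integers $h,r$ with $k=hr\le\nu$. We write an assignment to the first $k$ variables as $\sigma\in\{-1,+1\}^k$, with $+1$ for true, and an assignment to the others as $z$. Let $\ell_j$ count the occurrences of the $j$th variable, negated or not. Put

$$
N=2^{\nu-k},\qquad U=\max\{1,\,2^k/N\}.
$$

Divide the indices $1,\dots,k$ into $r$ consecutive groups of length $h$. Start with $\rho_0=1$ and $\Theta_0=0$. For $j$ in the $d$th group, define

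$$
\rho_j=\max\{1,\,2^{hd}/U\},\quad \mu_j=\ell\,2^{(h+1)d},\quad
\theta_j=\Theta_{j-1}+\mu_j,\quad \Theta_j=\Theta_{j-1}+\theta_j. \tag{3.1}
$$

Write $\Theta=\Theta_k$. The $\rho_j$ are nondecreasing powers of two dividing $N$, and $\ell\rho_j\le\mu_j$.

**Lemma 3.1.** *We have $\Theta_j\le2^{h+1}\mu_j$ for every $j$. If $\rho_j>\rho_{j-1}$, then $\Theta_{j-1}\le\mu_j$.*

*Proof:* Note that $\Theta_j+\mu_j=2(\Theta_{j-1}+\mu_j)$. If $\Theta_{j-1}\le\mu_j$ at the first index of a group, it follows that $\Theta_j\le2^{h+1}\mu_j$ throughout the group. The right side is the value of $\mu$ in the next group. Both inequalities therefore hold by induction on the groups. Finally, $\rho_j$ can increase only at the first index of a group. □

**Testers.** Represent $\varphi$ by a directed graph with an entry and an exit. A literal is a single arc, called a *contact*, AND is series composition, and OR is parallel composition. Induction on the formula shows the following for every assignment.

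- If $\varphi$ is true, a path of true contacts leads from the entry to the exit.
- If $\varphi$ is false, there is a node set $S$ containing the entry but not the exit, such that no contact enters $S$ and only false contacts leave it.

The *tester* for $z$ is a copy of this graph in which all contacts cost $0$. Contacts of the first $k$ variables have bounds $[-1,1]$. Any other contact has bounds $[-1,0]$ if it is true under $z$, and $[0,1]$ if it is false. We add a *shortcut* from the entry to the exit, with bounds $[0,1]$ and cost $-1$.

**Blocks.** A block of level $j$ has two terminals $a,a'$ and contains $\rho_j$ testers. A block of level $0$ consists of a tester and two terminals not connected to it. For $j\ge1$, take nodes $a,a',b,b'$ and apply these rules.

*Rule 1:* Connect $b$ to $b'$ by $\rho_j/\rho_{j-1}$ blocks of level $j-1$ in series, identifying the second terminal of each with the first terminal of the next.

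*Rule 2:* Add an arc $(b,b')$ of cost $0$ whose flow is fixed at $\theta_j-\ell_j\rho_j$.

*Rule 3:* Add four *bridge arcs* $(a,b)$, $(a',b)$, $(b',a)$, $(b',a')$, each with bounds $[0,\Theta_j]$ and cost $\rho_j\theta_j$.

*Rule 4:* For each contact $(e,e')$ of the $j$th variable, in each of the $\rho_j$ testers, add two *signal arcs* with bounds $[-1,1]$ and cost $0$. They are $(a,e)$ and $(e',a')$ if the literal is positive, and $(a,e')$ and $(e,a')$ if it is negated.

The *main network* consists of $N/\rho_k$ blocks of level $k$ in series. It has $N$ testers, one for each $z$.

Given $\sigma$, define

$$
w_0=0,\qquad w_j=\sigma_j(\theta_j+w_{j-1}),\quad j=1,\dots,k. \tag{3.2}
$$

By induction, $w_j$ has sign $\sigma_j$ and

$$
\mu_j\le|w_j|=\theta_j+w_{j-1}\le\Theta_j. \tag{3.3}
$$

We call $w_k$ the *code* of $\sigma$. Taking $\sigma_1=\dots=\sigma_{k-1}=+1$ shows that $\Theta$ and $-\Theta$ are codes. Let

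$$
\gamma=N\sum_{j=1}^k(\theta_j^2-2\theta_j\ell_j\rho_j)\le N\Theta^2.
$$

**Lemma 3.2.** *In the main network, the least cost of a flow whose value is the code of $\sigma$ equals*

$$
Nw_k^2+\gamma-|\{z:\varphi(\sigma,z)\text{ is true}\}|. \tag{3.4}
$$

*Given $\sigma$, an integral optimal flow and integer potentials certifying it can be written down in a linear number of operations.*

*Proof:* We first give the flow. In a block of level $j$, send $\sigma_j$ along every signal arc. Send $y_j=|w_j|-\ell_j\rho_j$ along $(a,b)$ and $(b',a')$ if $\sigma_j=+1$, and along $(a',b)$ and $(b',a)$ otherwise. The other two bridge arcs carry nothing. By (3.3), $0\le y_j\le\Theta_j$.

The net flow entering the block at $a$, and leaving it at $a'$, is $\sigma_j(y_j+\ell_j\rho_j)=w_j$. Flow is conserved at $b$ and $b'$ because $y_j=(\theta_j-\ell_j\rho_j)+w_{j-1}$. It is conserved between consecutive blocks in series because they carry the same net flow.

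In a tester, put each true contact at its upper bound and each false contact at its lower bound. A contact of one of the first $k$ variables then balances its two signal arcs, and the other contacts carry $0$. If $\varphi(\sigma,z)$ is false, leave the shortcut empty. If it is true, put one unit on the shortcut and subtract one unit along a path of true contacts. The resulting flow is feasible.

We next give the potentials. Each block has a *center* $\zeta$. In a block of level $j$, put

$$
\pi_a=\zeta+\rho_jw_j,\quad \pi_{a'}=\zeta-\rho_jw_j,\quad
\pi_b=\zeta+\rho_jw_{j-1},\quad \pi_{b'}=\zeta-\rho_jw_{j-1}.
$$

The $i$th block of level $j-1$ inside it gets the center $\zeta+(\rho_j-(2i-1)\rho_{j-1})w_{j-1}$. Both terminals of a block of level $0$ have its center as their potential. These choices agree at all shared terminals. The centers of consecutive blocks of level $k$ are likewise chosen to decrease by $2\rho_kw_k$.

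Consider a tester whose block of level $0$ has center $\zeta_0$. If $\varphi(\sigma,z)$ is true, give all its nodes potential $\zeta_0$. Otherwise give potential $\zeta_0$ to the set $S$ described above, and $\zeta_0+1$ to the other nodes. In both cases (2.1) holds on the contacts and on the shortcut.

Along each of the two bridge arcs carrying $y_j$, the potential drops by $\rho_j(|w_j|-w_{j-1})=\rho_j\theta_j$, which is its cost. Along the other two it drops by the smaller amount $\rho_j(-|w_j|-w_{j-1})$. Thus (2.1) holds on bridge arcs. It holds trivially on arcs with fixed flow.

It remains to check the signal arcs. Let $e$ be a node of a tester inside a block of level $j$ with center $\zeta$. Passing from a block of level $i$ to one of level $i-1$ inside it moves the center by at most $(\rho_i-\rho_{i-1})\Theta_{i-1}$. Lemma 3.1 and (3.3) give

$$
|\pi_e-\zeta|\le1+\sum_{i=1}^j(\rho_i-\rho_{i-1})\Theta_{i-1}
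\le1+(\rho_j-1)\mu_j\le\rho_j|w_j|. \tag{3.5}
$$

Hence $\pi_e$ lies between $\pi_a$ and $\pi_{a'}$. The potential drop along each signal arc of the block is therefore zero or has sign $\sigma_j$, as (2.1) requires. So the flow is optimal.

Finally, there are $N/\rho_j$ blocks of level $j$. By (3.2), their bridge arcs cost

$$
2N\theta_j(\theta_j+w_{j-1}-\ell_j\rho_j)
=N(w_j^2-w_{j-1}^2+\theta_j^2-2\theta_j\ell_j\rho_j)
$$

in total. Summing over $j$ and adding the shortcuts gives (3.4). □

We must also exclude flow values that are not codes. Let the *sieve* be a single block of level $k$, built with the same $\theta_j$ and $\Theta_j$, but without testers and with $\rho_j=1$ and $\ell_j=0$ throughout. Put $\gamma'=\sum_j\theta_j^2$. The proof of Lemma 3.2, with testers and signal arcs omitted, gives a certified flow in the sieve of value $w_k$ and cost $w_k^2+\gamma'$.

**Lemma 3.3.** *Every feasible flow in the sieve has a value $v\in[-\Theta,\Theta]$. If the flow is integral and $v$ is not a code, its cost is at least $v^2+\gamma'+1$.*

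*Proof:* Let $v_j$ be the net flow through the block of level $j$, so that $v_0=0$ and $v_k=v$. The two bridge arcs entering $b$ together carry $\theta_j+v_{j-1}$, and so do the two leaving $b'$. Since $v_j=x_{ab}-x_{b'a}$, we have $|v_j|\le\theta_j+v_{j-1}$. This implies $|v|\le\Theta$. The cost is

$$
\sum_j2\theta_j(\theta_j+v_{j-1})
=v^2+\gamma'+\sum_j\bigl((\theta_j+v_{j-1})^2-v_j^2\bigr).
$$

For an integral flow, the terms of the last sum are nonnegative integers. If they all vanish, then the $v_j$ satisfy (3.2) for some $\sigma$, and $v$ is a code. □

Combining the two networks gives the reduction.

**Proposition 3.4.** *For some $\Lambda=O(k\ell\,2^{h+r})$, we can construct in $O(\Lambda N)$ arithmetic operations an instance of (P) and a number $\tau$ such that the optimal value is less than $\tau$ if and only if $\varphi$ is satisfiable. The instance has at most $\Lambda N$ arcs, capacities at most $U$, and $v_{\max}\le\Lambda2^k$. All its data are at most $(\Lambda2^\nu)^{O(1)}$.*

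*Proof:* Multiply the costs of the sieve by $T=3N\Theta^2$, and connect it in series with the main network. The feasible values form the interval $[-\Theta,\Theta]$. Put

$$
q(v)=Nv^2+\gamma+T(v^2+\gamma').
$$

If $v$ is the code of $\sigma$, then $q(v)-g(v)$ is the number of $z$ for which $\varphi(\sigma,z)$ is true. Now let $v$ be an integer that is not a code. Every flow in the main network costs at least $-N$, so Lemma 3.3 gives

$$
g(v)-q(v)\ge T-N-Nv^2-\gamma\ge0.
$$

Thus (2.2) holds exactly when $\varphi$ is satisfiable. We have certified flows of value $-\Theta$ in both parts, and their potentials can be shifted to agree at the common node. Apply Lemma 2.2, and then split each arc into parallel arcs of capacity at most $U$.

Contacts, shortcuts and signal arcs contribute $O(N\ell)$ arcs, and arcs with fixed flow disappear. By Lemma 3.1 and (3.1),

$$
\Theta_j\le\ell\,2^{h+r+1}\rho_jU. \tag{3.6}
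$$

The $N/\rho_j$ bridges of level $j$ in the main network therefore contribute $O(N\ell\,2^{h+r})$ arcs in total. The same bound covers each level of the sieve and the arc at the source, since $\rho_j\le N$. Finally, $\rho_kU=2^k$, so (3.6) also bounds $v_{\max}=2\Theta$. All numbers used are polynomially bounded in $N\Theta$. □

**Theorem 3.5.** *Let $\alpha>0$ be rational and let $\delta>0$. Consider instances of (P) with at most $m$ arcs, with data bounded by a sufficiently large power of $m$ depending only on $\alpha$, and with*

$$
v_{\max}\le m^\alpha,\qquad U\le\max\{1,\,m^{\alpha-1}\}.
$$

*If their optimal values can be computed in time $O(m^{1+\alpha-\delta})$, then for some $\delta'>0$ the satisfiability of AND–OR formulas with $\nu$ variables and $2^{o(\nu)}$ literals can be decided in time $O(2^{(1-\delta')\nu})$. In particular, SETH fails.*

*Proof:* We may assume that $\delta<\alpha$ and that $\nu$ is large. Apply Proposition 3.4 with

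$$
h=\lceil\sqrt\nu\,\rceil,\qquad r=\left\lfloor\frac{\alpha\nu}{(1+\alpha)h}\right\rfloor.
$$

Then $\Lambda=2^{o(\nu)}$, $N=2^{\nu/(1+\alpha)+o(\nu)}$ and $2^k\le N^\alpha$. Hence $U\le\max\{1,N^{\alpha-1}\}$, and the instance meets all the restrictions with $m=\lceil N\Lambda^{1+1/\alpha}\rceil$. Constructing and solving it takes time $2^{(1-\delta/(1+\alpha))\nu+o(\nu)}$. □

For $\alpha\le1$ the hard networks have unit capacities. Taking $\alpha=1+\beta$ shows that the second bound in (1.1) is essentially optimal for $U=m^\beta$, for every rational $\beta\ge0$. By Lemma 2.1, the same lower bounds apply to listing $g(0),\dots,g(v_{\max})$.

## 4. Lower Bound for Assignments of All Cardinalities

The Hungarian method finds a minimum weight matching of every possible cardinality in a bipartite graph in total time $O(n(m+n\log n))$ [12]. This sequence of problems and its parametric form are studied in [13, 22]. For bounded degree, the time is $O(n^2\log n)$.

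To pass from flows to matchings, we use Beneš networks (see [19]). For each $d$, there is an acyclic digraph with $d$ inputs, $d$ outputs, $O(d\log(2d))$ nodes and all in- and out-degrees at most two, in which every bijection from inputs to outputs is realized by node-disjoint paths. It can be constructed in time linear in its size.

**Theorem 4.1.** *Assume SETH and let $\delta>0$. On bipartite graphs with $n$ nodes, degree at most three and nonnegative integer weights $n^{O(1)}$, neither of the following can be done in time $O(n^{2-\delta})$.*

*(a) Compute the minimum weight of a matching of each possible cardinality.*

*(b) Starting with no edges, report the maximum weight of a matching after each of a sequence of edge insertions, even if the sequence is known in advance.*

*Proof:* Take an instance from the proof of Theorem 3.5 with $\alpha=1$. It has unit capacities, and the arcs leaving $s$ are identical parallel arcs that do not end at $t$. Delete any arcs leaving $t$. This does not change $g$, since costs are nonnegative.

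Form a digraph $D$ with a vertex for each arc. For each node $i\ne s,t$, add a Beneš network with $\deg(i)$ inputs and outputs. Join the vertices of arcs entering $i$ to distinct inputs, and join distinct outputs to the vertices of arcs leaving $i$. Vertices of arcs leaving $s$ are *sources*, and those of arcs entering $t$ are *sinks*. Charge the cost of an arc to the edge leaving its vertex or, for a sink, to the edge entering it. Other edges cost $0$. An optimal flow can be chosen integral and acyclic, so $g(v)$ is the least cost of $v$ vertex-disjoint source–sink paths in $D$.

Now take a left copy of every vertex other than the sinks, and a right copy of every vertex other than the sources. For each edge $(i,j)$ of $D$, join the left copy of $i$ to the right copy of $j$ with the same weight. For each of the $n_0$ vertices with two copies, join these copies with weight $0$. The latter edges form a matching $M_0$. The graph has $n=O(m\log m)$ nodes and degree at most three.

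Any $v$ disjoint source–sink paths give a matching of size $n_0+v$ and the same weight. Conversely, the symmetric difference of $M_0$ with a matching of size $n_0+v$ contains $v$ disjoint augmenting paths for $M_0$. These give disjoint source–sink paths whose cost is at most the weight of the matching. Thus the minimum weight for cardinality $n_0+v$ is $g(v)$. An algorithm for (a) would therefore solve these instances of (P) in time $O(m^{2-\delta/2})$ and refute SETH.

For (b), replace each weight $c$ by $\Omega-c$, where $\Omega$ is one more than the sum of all weights. Insert the edges at the sources last. After $v$ of them have been inserted, the maximum cardinality is $n_0+v$. Since the arcs leaving $s$ are interchangeable, the maximum weight is then $(n_0+v)\Omega-g(v)$. This again determines $g$. □

## 5. Bounds for Finding a Globally $\epsilon$-Optimal Solution

For $0<\epsilon\le1$, a flow is *globally $\epsilon$-optimal* if its objective value is at most $1+\epsilon$ times the optimum. The upper bound below combines known ideas: the linearization of a product used in [14, 16, 17], and the quadratic error in approximating a convex curve (see [9]).

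**Proposition 5.1.** *If the data and $1/\epsilon$ are polynomially bounded in $m$, a globally $\epsilon$-optimal solution of (P) can be found in time $m^{1+o(1)}/\sqrt\epsilon$.*

*Proof:* Write $A=\boldsymbol{cx}+c_0$ and $B=V-v$, and let $A^*,B^*$ be their values at an optimum. Then $A^*/B^*$ lies in $[1/V,\ c_0+\boldsymbol{cu}]$, where $\boldsymbol u$ is the capacity vector. Put $J=\lceil\epsilon^{-1/2}\rceil$. Cover this interval by the $O(J\log m)$ numbers $\lambda=2^i(1+j/J)$, with $i$ an integer and $0\le j<J$.

For each $\lambda$, minimize $A+\lambda B$. This is a minimum cost circulation problem with a return arc of cost $-\lambda$, and it takes time $m^{1+o(1)}$ [6]. For one of the $\lambda$, the ratio $\eta=A^*/(\lambda B^*)$ lies in $[1,1+1/J]$. The corresponding solution satisfies

$$
AB\le\frac{(A+\lambda B)^2}{4\lambda}\le\frac{(A^*+\lambda B^*)^2}{4\lambda}
=A^*B^*\left(1+\frac{(\eta-1)^2}{4\eta}\right)\le(1+\epsilon)A^*B^*.\qquad\square
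$$

The *directed cycle hypothesis*, usually called the $k$-cycle hypothesis [5, 21], asserts that for every $\delta>0$ there is a length $p$ such that cycles of length $p$ in digraphs with $m$ arcs cannot be detected in time $O(m^{2-\delta})$. As in [21], we test one node at a time for membership in a cycle. Here the flow value selects the node.

**Theorem 5.2.** *Let $0<\alpha\le1$ be rational and let $\delta>0$. Under the directed cycle hypothesis, a globally $\epsilon$-optimal solution of (P) with $\epsilon=m^{-2\alpha}$ cannot be found in time $O(m^{1-\delta}/\sqrt\epsilon)$, even for networks with at most $m$ arcs, unit capacities and polynomially bounded data.*

*Proof:* Suppose we are given a digraph and $K$ pairs of distinct nodes $(a_j,b_j)$, and wish to know whether some $a_j$ reaches $b_j$. Give the arcs cost $0$ and capacity $1$. Put $V=8K$ and, for $0\le v\le2K$,

$$
H_v=\left\lceil\frac{5V^3}{V-v}\right\rceil+
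\begin{cases}2,&v\text{ even},\\0,&v\text{ odd}.\end{cases}
$$

Let $c_0=2H_0$ and $d_i=H_i-H_{i-1}$. The second differences of $5V^3/(V-v)$ are at least $10$. Hence $d_{i+1}-d_i\ge10-2-4=4$. Also $d_1\ge5V-3>0$.

Add new nodes $s,t$. For each $j$, add unit arcs $(s,a_j)$ and $(b_j,t)$, each of cost $d_{2j-1}$, and unit arcs $(s,b_j)$ and $(a_j,t)$, each of cost $d_{2j}$.

An integral flow of value $v$ has $\boldsymbol{cx}+c_0=2H_v$ if it uses the $v$ cheapest arcs at both $s$ and $t$. Otherwise $\boldsymbol{cx}+c_0\ge2H_v+4$. For $v=2j-1$, the cheapest arcs leave a net supply of one at $a_j$ and a net demand of one at $b_j$. They can be completed to a flow exactly when $a_j$ reaches $b_j$.

If some pair is connected, the optimal value is therefore at most $10V^3+2V$. If none is, then $g(v)+c_0\ge10V^3/(V-v)+4$ for every integer $v\in[0,2K]$, and the optimal value is at least $10V^3+3V$. Any $\epsilon\le1/(700K^2)$ distinguishes these cases.

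For fixed $p$, color-coding [4] reduces the detection of a $p$-cycle to $O(\log m)$ instances in which the nodes form $p$ cyclically ordered layers and arcs go from each layer to the next. Split each node of the first layer into a copy $a_j$ with its outgoing arcs and a copy $b_j$ with its incoming arcs. A $p$-cycle exists exactly when some $a_j$ reaches $b_j$.

Process the $O(m)$ pairs in batches of $K=\lceil m^\alpha\rceil$. We may assume $\delta<\alpha$. An algorithm as in the statement, applied with $m$ enlarged by a constant factor, handles a batch in time $O(m^{1+\alpha-\delta})$. The total time is $O(m^{2-\delta}\log m)$ for every fixed $p$, contrary to the hypothesis. □

## 6. Conclusion

Under SETH, the almost linear time bound for one minimum cost flow does not extend to the whole cost function, or to the product of cost and shortfall. On sparse networks the primal-dual algorithm is optimal for both tasks up to subpolynomial factors, even with unit capacities. The Hungarian method is optimal in the same sense for assignments of all cardinalities. The reduction needs only the hardness of satisfiability for formulas of subexponential size, a weaker assumption of the kind considered in [1].

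Our bounds are conditional, and they leave some cases open. The hard instances are sparse, so faster algorithms for dense networks are not excluded. The construction does not preserve planarity. The lower bound for approximation uses a different hypothesis and covers only $\epsilon\ge m^{-2}$. We do not know whether SETH alone forces time close to $m/\sqrt\epsilon$.
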